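# Relaxing Bernoulli Variables with a Single Formula: A Shorter Analysis of the ICDF Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a random graph by gradient descent calls for a differentiable substitute for its Bernoulli edges. Ma, Hoang and Chen (2023) use the ICDF reparameterization for this purpose, and their main theorem gives its distribution function and its zero-temperature limit. Their proof divides the distribution function into three pieces and follows the breakpoints as the temperature falls. We show that this division is unnecessary. One formula holds for every argument and every support, and the whole theorem can be read from it. We also give short proofs of their companion results on the bias, using one finite Taylor expansion in place of two infinite series and Faà di Bruno's formula.

## 1 Introduction

Federated feature fusion (Ma et al., 2023) combines separately trained models through a graph with independent Bernoulli edges. A Bernoulli sample gives no useful derivative with respect to its success probability, so each edge is relaxed during training to a sigmoid of shifted noise. The relaxation is justified by Theorem 1 of that paper, the only theorem in its main text. The supplement adds the rate of convergence of the mean and a comparison with Gumbel softmax.

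These results are elementary. Their proofs, however, distinguish ranges of the argument, types of support, and the two sampling schemes. This raises a question:

**Does the analysis need any of these distinctions?**

**Main Contribution.** We show that it does not, by removing two sources of extra work.

**C1. The distribution function is treated as piecewise.** Its breakpoints depend on the temperature and on the support, so they must be controlled before a limit can be taken.

**C2. The bias is expanded to all orders, once for each scheme.** Only the quadratic term is wanted, but the argument has to account for every coefficient.

For **C1**, we let the reference distribution function act on the extended real line, where it already encodes the support. For **C2**, we write the bias as the mean of a bounded second difference. This gives the following.

**1.** A proof of the main theorem at full strength that uses only the monotonicity of the sigmoid and the continuity of the reference distribution function (Section 3 and Appendix A).

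**2.** Short proofs of Theorems 2–4 of Ma et al. (2023), together with an example showing that their Theorem 3 needs a smoothness hypothesis which its statement leaves implicit (Section 4 and Appendix B).

The first proof is independent of the others. None of our proofs invokes a result of Ma et al.

## 2 Problem Formulation

Write $\sigma(x)=1/(1+e^{-x})$. We use the conventions $1/0=\infty$, $\log 0=-\infty$ and $\log\infty=\infty$. Every cumulative distribution function (CDF), including $\sigma$, takes the value $0$ at $-\infty$ and $1$ at $+\infty$.

**Definition 1** (ICDF reparameterization; Ma et al., 2023). Let $s$ be a real random variable with continuous CDF $F$. Given $\theta\in(0,1)$ and a temperature $\tau>0$, put

$$
q\triangleq F^{-1}(\theta),\qquad z\triangleq\sigma\Big(\frac{q-s}{\tau}\Big). \tag{1}
$$

Here $F^{-1}(\theta)$ may be any fixed solution of $F(q)=\theta$, such as the usual quantile. A solution exists by continuity. We do not assume that $F$ is strictly increasing or has a density.

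**Relation to Gumbel Softmax.** The binary Gumbel softmax (Jang et al., 2017; Maddison et al., 2017) draws independent standard Gumbel variables $g_1,g_2$ and returns

$$
y_1\triangleq\frac{e^{(\log\theta+g_1)/\tau}}{e^{(\log\theta+g_1)/\tau}+e^{(\log(1-\theta)+g_2)/\tau}}. \tag{2}
$$

For either relaxation $x$, we write $\operatorname{Bias}(x)\triangleq\mathbb E[x]-\theta$.

## 3 Recovering the Bernoulli Distribution

The following is Theorem 1 of Ma et al. (2023), with their formula for the middle range of $t$ asserted on all of $[0,1]$.

**Theorem 1.** In the setting of Definition 1, every $t\in[0,1]$ satisfies

$$
\Pr(z\le t)=1-F\Big(q+\tau\log\Big(\frac1t-1\Big)\Big). \tag{3}
$$

If $s$ is supported on $[a,b]$, where $-\infty\le a<b\le\infty$, this probability is $0$ for $t<\sigma((q-b)/\tau)$ and $1$ for $t>\sigma((q-a)/\tau)$. Whatever the support, $z$ converges in distribution to $\operatorname{Ber}(\theta)$ as $\tau\to0$.

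The proof is in Appendix A.

**Discussion.** The original proof has six steps:

1. Invert the sigmoid.
2. Compute the CDF in three ranges of $t$, for bounded support.
3. Extend the computation to unbounded supports.
4. Show that the two breakpoints tend to $0$ and $1$, which uses $a<q<b$.
5. Extend that argument to the other types of support.
6. Take the limit in the middle range.

We keep steps 1 and 6 and claim no novelty for them. Because (3) holds everywhere, step 2 becomes a substitution that plays no part in the limit, and steps 3–5 disappear. The original proof is already elementary, so the saving is modest in absolute terms.

The other short route that we know is pathwise (Section 5). One discards the null event $s=q$, notes that $z\to\mathbf 1\{s<q\}$, and passes from almost sure convergence to convergence in distribution. This proves the limit quickly, and in a stronger mode, but it does not give the CDF. A proof of the full theorem along that route must still derive (3). Once (3) is known for all $t$, the limit is just the continuity of $F$ at $q$, and the pathwise argument can be omitted.

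## 4 Measuring the Bias

Let $L$ be a standard logistic variable, that is, one with CDF $\sigma$. Both results of this section come from the identity

$$
\operatorname{Bias}(z)=\tfrac12\,\mathbb E\,D(\tau|L|),
\qquad
D(h)\triangleq F(q+h)+F(q-h)-2\theta, \tag{4}
$$

which holds for every continuous $F$.

**Theorem 2.** In the setting of Definition 1:

(a) If $F$ is four times differentiable at $q$, then, as $\tau\to0$,

$$
\operatorname{Bias}(z)=\frac{\pi^2}{6}F''(q)\,\tau^2+O(\tau^4). \tag{5}
$$

For $s\sim\mathcal N(0,v^2)$, the coefficient of $\tau^2$ is $-\pi^{3/2}re^{-r^2}/(6v^2)$, where $r=\operatorname{erf}^{-1}(2\theta-1)$.

(b) If $s$ has an even density that is nondecreasing on $(-\infty,0)$, then $\operatorname{sign}\operatorname{Bias}(z)=\operatorname{sign}(1-2\theta)$ for every $\tau>0$.

**Corollary 3.** For $t\in[0,1]$, the Gumbel softmax satisfies

$$
\Pr(y_1\le t)=\frac{t^\tau(1-\theta)}{t^\tau(1-\theta)+(1-t)^\tau\theta}. \tag{6}
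$$

Its bias has the sign of $1-2\theta$ for every $\tau>0$, and equals $\frac{\pi^2}{6}\theta(1-\theta)(1-2\theta)\tau^2+O(\tau^4)$ as $\tau\to0$.

The proofs are in Appendix B.

**Discussion.** These statements cover Theorems 2–4 of Ma et al. (2023). Their proof of (5) expands $F$ in an infinite Taylor series, so it uses more smoothness than (a) assumes. Appendix B.3 shows that two continuous derivatives are not enough.

For Gumbel softmax, they compute a double integral, analyze a second series through Bell polynomials, and verify a rational identity to obtain the sign. Here all three results follow by setting $F=\sigma$. We also avoid integrating a Taylor series term by term over the real line. That step would need further justification, since the Taylor series of $\sigma$ has a finite radius of convergence.

## 5 Related Work

The closest work is Ma et al. (2023), to whom the statements above are due, apart from small changes in range and hypotheses. Their arguments contain the inversion of the sigmoid, an integral form of $\mathbb E[z]=\mathbb E F(q+\tau L)$, and, for the sign of the bias, the pairing of $F(q+h)$ with $F(q-h)$. We use that pairing for the rate as well.

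Sigmoid relaxations predate that paper. Maddison et al. (2017, Appendix B) record that the binary Gumbel softmax is a sigmoid of logistic noise, which is the fact behind Corollary 3. They also state its pathwise limit and discuss thresholding other noise distributions. Paulus et al. (2020) prove almost sure convergence for a general class of convex relaxations, and Donà and Gallinari (2021) obtain the Bernoulli limit for Gaussian noise by dominated convergence. Shekhovtsov (2021) shows that the Gumbel softmax gradient has bias $O(\tau^2)$ for linear losses.

The tools of Section 4 are classical. The variable $z$ is a kernel estimator of $F(q)$ from one observation, and our proof of (5) is the usual bias calculation for such estimators (Nadaraya, 1964; Azzalini, 1981). With the logistic kernel it is known in physics as the Sommerfeld expansion. The inequality for $D$ in part (b) is the one-dimensional case of Anderson's (1955) theorem, which we verify directly.

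## 6 Conclusion

One formula gives the law of the ICDF relaxation for every continuous reference distribution, and the Bernoulli limit follows from it by continuity. One second difference gives both the order and the sign of the bias. Neither bounded supports nor Gumbel softmax need a separate analysis.

## A Proof of Theorem 1

The map $\varphi(x)=\sigma((q-x)/\tau)$ is strictly decreasing on $[-\infty,\infty]$. We have $z=\varphi(s)$ and $t=\varphi(m)$, where $m=q+\tau\log(1/t-1)$. Since $s$ has no atoms,

$$
\Pr(z\le t)=\Pr(s\ge m)=1-F(m),
$$

which is (3). This equals $0$ if $m>b$, that is, if $t<\varphi(b)$. It equals $1$ if $m<a$, that is, if $t>\varphi(a)$.

For fixed $t\in(0,1)$, letting $\tau\to0$ gives $m\to q$, so $\Pr(z\le t)\to1-F(q)=1-\theta$. This is the CDF of $\operatorname{Ber}(\theta)$ at $t$. Its other continuity points lie outside $[0,1]$, where the two CDFs already agree. ∎

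## B Proof of Theorem 2 and Additional Results

### B.1 Proof of Theorem 2

**Proof of (4).** Take $L$ independent of $s$. Computing $\Pr(s+\tau L\le q)$ by conditioning on $s$ gives $\mathbb E[z]$, and by conditioning on $L$ gives $\mathbb E F(q-\tau L)$. Since $L$ is symmetric, this also equals $\mathbb E F(q+\tau L)$. Averaging the last two expressions gives $\operatorname{Bias}(z)=\frac12\mathbb E D(\tau L)$, and $D$ is even.

**Proof of (a).** In Taylor's formula of order four at $q$, the odd powers cancel from $D$. Thus $D(h)-F''(q)h^2=O(h^4)$ on some interval $|h|\le\delta$. For $|h|>\delta$, the bound $|D|\le2$ shows that this difference is at most $(2\delta^{-4}+|F''(q)|\delta^{-2})h^4$ in absolute value. Hence there is a constant $C$ such that

$$
|D(h)-F''(q)h^2|\le Ch^4\qquad\text{for all real }h. \tag{7}
$$

The standard logistic distribution has $\mathbb E L^2=\pi^2/3$ and $\mathbb E L^4<\infty$. Substituting $h=\tau|L|$ in (7) and using (4) gives

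$$
\Big|\operatorname{Bias}(z)-\frac{\pi^2}{6}F''(q)\tau^2\Big|\le\frac C2\,\mathbb E[L^4]\,\tau^4 .
$$

In the normal case, $q=\sqrt2\,vr$ and $F''(q)=-qF'(q)/v^2=-re^{-r^2}/(v^2\sqrt\pi)$, which yields the stated coefficient.

**Proof of (b).** Let $f$ be the density. Away from $0$ it is a nonincreasing function of $|x|$, so it is positive on a punctured neighborhood of $0$. As $F(0)=\frac12$, it follows that $q$ has the sign of $\theta-\frac12$. For $h\ge0$,

$$
D(h)=\int_0^h\big[f(q+u)-f(q-u)\big]\,du,
\qquad
\lim_{h\to\infty}D(h)=1-2\theta .
$$

If $\theta<\frac12$, then $|q+u|<|q-u|$ for $u>0$, and the integrand is nonnegative almost everywhere. So $D\ge0$, and $D(h)>0$ for all large $h$. Since $|L|$ has unbounded support, (4) is positive. If $\theta>\frac12$, these inequalities reverse. If $\theta=\frac12$, then $q=0$ and $D\equiv0$. ∎

### B.2 Proof of Corollary 3

Dividing through by the numerator in (2) puts $y_1$ in the form (1), with $q=\log\frac{\theta}{1-\theta}$ and $s=g_2-g_1$. The standard Gumbel CDF is $\exp(-e^{-x})$, so $e^{-g_1}$ is exponential with mean one, and

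$$
\Pr(s\le x)=\mathbb E\exp(-e^{-x}e^{-g_1})=\frac1{1+e^{-x}} .
$$

Thus $F=\sigma$ and $F(q)=\theta$. Formula (3) becomes

$$
\Pr(y_1\le t)=\Big[1+\frac{\theta}{1-\theta}\Big(\frac{1-t}{t}\Big)^{\tau}\Big]^{-1},
$$

which is (6). Theorem 2(a) gives the expansion, because $\sigma''=\sigma(1-\sigma)(1-2\sigma)$. Theorem 2(b) gives the sign, because $\sigma'(x)=1/(2+2\cosh x)$. ∎

### B.3 The Need for Smoothness

Take $\theta=\frac12$ and a twice continuously differentiable CDF with $F(x)=\frac12+x+|x|^3$ for $|x|\le\frac14$. Then $q=0$, $F''(q)=0$, and $D(h)=2|h|^3$ for $|h|\le\frac14$. Since $D$ is bounded, there is a constant $C$ with $\big|D(h)-2|h|^3\big|\le Ch^4$ for all $h$. By (4),

$$
\operatorname{Bias}(z)=\mathbb E\big[|L|^3\big]\,\tau^3+O(\tau^4),
$$

whereas (5) would give $O(\tau^4)$. So (5) requires more than the continuity of $F''$. Theorem 1 needs no such hypothesis.
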